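# Heterogeneous Multi-player Multi-armed Bandits without Smoothness: What Monotonicity Alone Can Do

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for heterogeneous multi-player multi-armed bandits (MP-MAB) with a general system reward require that reward to be both monotone and smooth in the mean utilities. We ask what monotonicity gives by itself, and propose LAMP – *Lazy eliminAtion with Monotone Pessimism*. Take any monotone reward with values in $[0,1]$, continuous or not, and shift all means by one common uniform number from $[0,\sigma]$. With $M$ players and $K$ arms, LAMP then has expected regret $O(\sqrt{MKT\log T}/\sigma)$, plus a logarithmic communication cost. We determine the minimax regret of this problem at every horizon, up to logarithmic factors and an additive $MK$. Optimism does not suffice: BEACON can have linear regret for a time exponential in $M$. Finally, when the means are perturbed independently and $M\ge3$, we determine how the optimal exponent of $T$ depends on smoothness. It is $1/2$ for discontinuous and Lipschitz rewards alike, and then falls linearly to $0$ as the smoothness goes from one derivative to two.

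## 1 Introduction

MP-MAB models radio users who must learn to share channels while interacting only through collisions. Most of its literature maximizes the sum of the users' rewards. Shi et al. (2021) allowed the expected system reward to be a general function $v$ of the users' mean outcomes. Their algorithm BEACON has logarithmic regret when $v$ is *monotone* and has *bounded smoothness*, two assumptions inherited from combinatorial MAB (CMAB). The assumptions are not equally mild.

- Monotonicity says only that a better channel for one user does not hurt the system.
- Smoothness excludes hard requirements on mean rates. Examples are the fraction of users who meet a target, $\frac1M\sum_m\mathbf 1\{x_m\ge\varphi_m\}$, and throughput subject to minimum rates.

Without smoothness, the worst-case regret is linear, because an adversary can place the means next to a discontinuity. It is much less clear what happens on typical instances. There are exponentially many matchings, each with its own discontinuities, and at *every* instance the most attractive matching may be extremely close to one of them.

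This work shows that monotonicity is nevertheless enough.

- Along every line of instances in the direction $(1,\dots,1)$, the regret of LAMP beyond its communication cost integrates to $O(\sqrt{MKT\log T})$. The number and shape of the discontinuities play no role. The regret is $O(\log T)$ at all but countably many points of the line.
- A lower bound, valid even for centralized algorithms, shows that the dependence on $M$, $K$, $T$ and the perturbation size is optimal up to logarithms at long horizons.
- BEACON has linear regret up to time $2^{M-1}$ on an entire cube of instances of constant side length, so a new algorithm is needed.
- Under independent perturbations, one variant of LAMP attains the optimal exponent for every degree of smoothness, without knowing that degree. The proof rests on an isolation lemma for nonlinear rewards.

## 2 Problem Formulation

There are $K\ge2$ arms and $M\le K$ players. Let $\mathcal P=[K]\times[M]$ be the set of arm-player pairs, and let $d=MK$. We assume that the players know $M$ and hold distinct indices. The orthogonalization procedure of Wang et al. (2020), with which BEACON starts, provides this at an expected cost independent of $T$.

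**Individual Outcomes.** The utility matrices $X(t)\in[0,1]^{\mathcal P}$ are i.i.d. over time with unknown mean $\mu$. Their entries may be arbitrarily correlated. A player $m$ who is alone on arm $k$ obtains $X_{k,m}(t)$. Colliding players obtain $0$.

**System Rewards.** The expected system reward is $v(x)$, where $x\in[0,1]^M$ lists the players' mean outcomes. The function $v$ is known.

**Assumption 1 (Monotonicity).** The function $v:\mathbb R^M\to[0,1]$ is Borel and nondecreasing in every coordinate.

A function given only on $[0,1]^M$ is extended by clipping its arguments. A *matching* $S=[s_1,\dots,s_M]$ is a collision-free choice of arms, which we identify with its $M$ pairs. For $x\in\mathbb R^{\mathcal P}$, put
$$V_S(x)=v(x_{s_1,1},\dots,x_{s_M,M}),\qquad V_*(x)=\max_SV_S(x),\qquad \Delta_S=V_*(\mu)-V_S(\mu).$$
Let $\Delta_{\min}$ be the smallest positive $\Delta_S$. A scalar added to a matrix is added to every entry. Matrix inequalities and maxima are entrywise, and distances are in $\|\cdot\|_\infty$.

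**Feedback Model.** Each player sees her own outcome and whether she collided.

**Regret Definition.** For $T\ge2$, the regret $R(T)$ is $TV_*(\mu)$ minus the expected total reward of the first $T$ steps. Every profile with collisions is dominated by a matching, so each step loses between $0$ and $1$.

**Perturbations.** An adversary chooses $\mu^0\in[0,1-\sigma]^{\mathcal P}$. We consider two models.

- *Common offset:* $\mu=\mu^0+U$, for a single uniform $U\in[0,\sigma]$.
- *Independent perturbations:* $\mu$ is uniform on $\mu^0+[0,\sigma]^{\mathcal P}$.

The utility distribution may depend on $\mu$ in any measurable way. We write $\bar R(T)$ for the regret averaged over the perturbation. The random instances in the experiments of Shi et al. (2021) follow the second model with $\sigma=1$.

## 3 The LAMP Algorithm

### 3.1 Algorithm Structure and Key Ideas

LAMP runs in stages $j=0,1,\dots$ of length $\tau=2^{2^j}$. Each stage starts afresh with the parameter $L=3\log_2\tau$, and is divided into epochs. Player 1 is the leader and keeps a matrix $\ell$ of lower confidence bounds. Neither $T$ nor $\sigma$ is needed.

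The first idea is that **optimism only decides which pairs to learn**. A pair is then sampled through the best matching containing it under $\ell$. The value of that matching under $\ell$ is guaranteed, however close a discontinuity may be.

The second idea is that **elimination is lazy, and eliminated pairs stay in use**. Any matching that would be competitive after moving the means by $\rho$ is eventually learned to accuracy $\rho/2$. A matching that is good at the lower point $\mu-t$ is therefore known to be safe at $\mu$. The cost of exploring a pair can then be charged to the growth of $V_*$ since the previous point of the diagonal at which that pair was competitive. These charges telescope.

### 3.2 Batched Exploration

**Algorithm 1 (LAMP, one stage).** Set $\ell=0$ and $A_0=\mathcal P$. For $r=0,1,\dots$, with $\delta_r=2^{-r}$, perform the following steps until the stage ends.

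1. *Screening.* Let
$$A_{r+1}=\Big\{e\in A_r:\ \max_{S\ni e}V_S(\ell+3\delta_r)\ge V_*(\ell-2\delta_r)\Big\}.$$
2. *Assignment.* For $e\in A_{r+1}$, choose $S_e\in\arg\max_{S\ni e}V_S(\ell)$. For every other $e\in\mathcal P$, choose $S_e\in\arg\max_SV_S(\ell)$. Tell each player her arm in each $S_e$.
3. *Exploration.* For each $e\in\mathcal P$ in turn, play $S_e$ for $32L4^r$ steps. Call these steps *block $e$*.
4. *Report.* For $e\in A_{r+1}$, let $\hat\mu_e$ be the sample mean of $e$ in block $e$. Its player sends $0$, $1$ or $2$ according as $(\hat\mu_e-\ell_e)/\delta_r$ is below, inside or above $[3/8,5/8]$. Increase $\ell_e$ by $\delta_r/4$ times this number.

All maxima range over all matchings, including those with eliminated pairs.

An epoch needs $O(d)$ calls to the exact oracle $x\mapsto\arg\max_SV_S(x)$ used by BEACON. To force a pair $(k,m)$, lower the other entries in its row and column to the smallest entry of $x$, and call the oracle. If necessary, then give arm $k$ to player $m$, and her former arm to the previous holder of $k$, if any. This exchange lowers nobody's value.

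### 3.3 Implicit Communication

While communicating, player $m$ rests on arm $m$. A sender transmits one bit per step by colliding or not colliding with the receiver (Boursier and Perchet, 2019).

Step 4 is a fixed-length form of the differential communication of Shi et al. (2021). Each follower keeps a copy of her entries of $\ell$ and sends two bits for each of her pairs. The leader ignores reports on eliminated pairs. The schedule is thus deterministic, and an epoch has $O(M^2K\log K)$ communication steps.

## 4 Theoretical Analysis

Let $\Gamma=M^2K\log K\log T$, which is also the order of BEACON's communication time. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(KT)$. Assumption 1 is in force throughout.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For $u$ in an interval $I$, let $R_u(T)$ be the regret of LAMP on an instance with means $\mu^0+u$. Then*
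$$\int_I\big(R_u(T)-C\Gamma\big)_+\,du\le C\sqrt{MKT\log T}.$$
*In particular, under a common offset,*
$$\bar R(T)=O\Big(\frac{\sqrt{MKT\log T}}{\sigma}+\Gamma\Big).$$
*The same bounds hold if the instance is fixed and the reward function is $v(\cdot+u)$, with $u$ known to the players.*

The last statement needs no randomness in the environment. A designer who moves all rate targets by one random amount obtains the guarantee on every instance, with regret measured against the moved targets.

The same algorithm also has logarithmic problem-dependent regret. Let $\rho_*$ be the supremum of the $\rho\in[0,1]$ such that $V_S(\mu+\rho)<V_{S'}(\mu-\rho)$ for every suboptimal $S$ and every optimal $S'$.

**Theorem 2.** *LAMP satisfies $R(T)=O(MK\rho_*^{-2}\log T+\Gamma)$. On every line $\{\mu^0+u\}$, we have $\rho_*>0$ at all but countably many points. If $v$ is $B$-Lipschitz, then $R(T)=O(MKB^2\log T/\Delta_{\min}+\Gamma)$.*

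The exploration term in the last bound is that of Corollary 1 of Shi et al. (2021), with the per-pair gaps replaced by $\Delta_{\min}$.

We next show that Theorem 1 cannot be substantially improved. Put
$$\Phi=\min\Big\{T,\ \Big(\frac{KT^2}{\sigma^2}\Big)^{1/3},\ \frac{\sqrt{MKT}}{\sigma}\Big\}.$$

**Theorem 3.** *Consider a common offset with $\sigma\le1/8$. For all $M,K,T$, there is a monotone $v$ such that every algorithm, even a centralized one, has $\bar R(T)\ge\Phi/640$ for some $\mu^0$ with independent Bernoulli utilities. Conversely, for every monotone $v$, a decentralized algorithm that knows $T$ and $\sigma$ achieves $\bar R(T)=\tilde O(\Phi+MK)$. When $T\ge M^3K/\sigma^2$, LAMP achieves $\tilde O(\Phi)$.*

Letting $\sigma\to0$ shows that the unperturbed minimax regret is linear. The middle term of $\Phi$ is the rate of explore-then-commit, which is therefore optimal only at short horizons.

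Perturbation does not rescue the optimistic design.

**Theorem 4.** *Let $M=K$ be odd and sufficiently large. There are a monotone $v$ and a cube of side $1/8$ in $[0,1]^{\mathcal P}$ such that, on every instance with means in this cube, BEACON with any exact oracle has*
$$R(T)\ge T/4\qquad\text{for all }M^7\le T\le2^{M-1}.$$

At $T=2^{M-1}$, Theorem 1 bounds the average regret of LAMP along the diagonal of this cube by $O(\sqrt T\log^{3/2}T)$.

## 5 Beyond a Common Offset

### 5.1 Smoother Reward Functions

Under independent perturbations, it is natural to ask whether smoothness helps at all. For $\alpha\in[1,2]$ and $H\ge1$, call $v$ *$(\alpha,H)$-smooth* if it is continuously differentiable on $[0,1]^M$, is extended by clipping, and satisfies on the cube
$$\|\nabla v(x)\|_1\le H,\qquad |v(y)-v(x)-\nabla v(x)\cdot(y-x)|\le H\|y-x\|_\infty^\alpha .$$

### 5.2 LAMP Adaptation and Performance Analysis

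Let LAMP\* be LAMP with a sharper screening step. It keeps $e\in A_r$ exactly when $e$ belongs to a matching that is optimal at some $y$ with $\ell-2\delta_r\le y\le\ell+3\delta_r$. It uses neither $\alpha$ nor $H$.

**Theorem 5.** *Theorems 1 and 2 also hold for LAMP\*. Under independent perturbations, both algorithms satisfy*
$$\bar R(T)=O\big(\sigma^{-1}d^{3/2}\sqrt{T\log T}+\Gamma\big).$$
*If $v$ is also $(\alpha,H)$-smooth, then LAMP\* satisfies*
$$\bar R(T)=O\Big(\frac{HM^{\alpha-1}d}{\sigma}\,(d\log T)^{\alpha/2}\sum_{i=1}^Ti^{-\alpha/2}+\Gamma\Big).$$

With independent Bernoulli utilities, any monotone $[0,1]$-valued function of the realized outcomes induces a multilinear $v$, which is $(2,M^2)$-smooth. Every such reward therefore admits regret $\mathrm{poly}(M,K)\log^2T$ on uniformly random instances.

**Theorem 6.** *Let $K\ge M\ge3$, $\alpha\in[1,2]$ and $\sigma=1/10$. For every $T$, there are a monotone $(\alpha,3)$-smooth $v$ and a matrix $\mu^0$ such that every algorithm, even a centralized one, has $\bar R(T)=\Omega(T^{1-\alpha/2})$ under independent perturbations with independent Bernoulli utilities.*

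**Table 1.** Dependence of $\bar R(T)$ on $T$ under independent perturbations, for $M\ge3$.

| Monotone reward class | LAMP\* (Theorem 5) | Lower bound (Theorem 6) |
|---|---|---|
| No continuity | $\tilde O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Lipschitz | $\tilde O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| $(\alpha,H)$-smooth, $1<\alpha<2$ | $\tilde O(T^{1-\alpha/2})$ | $\Omega(T^{1-\alpha/2})$ |
| $(2,H)$-smooth | $O(\log^2T)$ | $\Omega(1)$ |

## 6 Discussions

- **The role of smoothness.** After perturbation, assuming that $v$ is Lipschitz does not improve the exponent of $T$. Only smoothness beyond the first derivative does.
- **Other action sets.** The exploration analysis behind Theorem 1 uses only that $V_S$ is monotone and depends on the coordinates in $S$. It gives $O(\sqrt{dT\log T}/\sigma)$ for any centralized monotone CMAB with $d$ base arms and rewards in $[0,1]$, given an oracle that can force one base arm.

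Some questions remain. We do not know how to implement the screening step of LAMP\* with polynomially many oracle calls. We have not determined the logarithmic factors, or the optimal dependence on $M$ and $K$ in Theorem 5. Theorem 6 leaves out $M\le2$.

## 7 Related Works

**Decentralized MP-MAB.** The closest work is Shi et al. (2021), from which we take the model and differential reporting. Eliminating pairs, and exploring each surviving pair through a good matching that contains it, comes from M-ETC-Elim for linear rewards (Boursier et al., 2020). LAMP adds the pessimistic assignment and the screening margin that make the diagonal charging argument possible. See Boursier and Perchet (2024) for a survey.

**Combinatorial MAB.** Chen et al. (2013) introduced the two assumptions studied here. Wang and Chen (2018) drop monotonicity and keep smoothness, and Merlis and Mannor (2019) refine the measure of smoothness. Chen et al. (2016), Agarwal et al. (2024), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026) obtain square-root regret for monotone objectives that are expectations over independent outcomes. Their analyses use the stability of these expectations under changes of distribution, which an arbitrary monotone function of the means lacks.

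**Perturbations and pessimism.** Smoothed analysis is due to Spielman and Teng (2004). Isolation lemmas for linear objectives appear in Mulmuley et al. (1987) and Beier and Vöcking (2006). Balcan et al. (2018) and Bacchiocchi et al. (2025) study rewards that are discontinuous in the action, with bounds that depend on the dispersion or number of discontinuities. Shading estimates downward is familiar from auction learning (Guo et al., 2019), and combining optimism with pessimism from constrained bandits (Pacchiano et al., 2021). Theorem 4 embeds the asymmetry of posted pricing (Kleinberg and Leighton, 2003) into matchings. The $\log^2T$ rate for classical Bayesian bandits is due to Lai (1987).

## 8 Conclusion

One random offset can replace the smoothness assumption in heterogeneous MP-MAB. The players must then use optimism to choose what to learn, and pessimism to choose what to play. At long horizons this gives the optimal regret up to logarithms, with BEACON's oracle and the same order of communication.

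## Appendix A: Proof for Theorem 1

Appendices A and B treat LAMP and LAMP\* together.

### A.1 Communication Regret and the Nice Event

Every stage begun by time $T$ has $\tau\le T^2$, and $L$ doubles between stages. Hence
$$\sum_{\text{stages}}L^a=O(\log^aT)\qquad\text{for }a\in[1/2,1].\tag{1}$$
At most $L$ epochs begin in a stage, so the total communication regret is $O(\Gamma)$.

Fix a stage. Let $\mathcal E$ be the event that, for every block $e$ of every epoch $r$ that fits in the stage, the average of $X_e(t)$ over that block is within $\delta_r/8$ of $\mu_e$. There are at most $\tau$ blocks, in deterministic positions. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2\tau e^{-L}\le1/\tau$. Failure therefore costs at most $1$ per stage in expectation, which is absorbed in $O(\Gamma)$.

Write $\ell^r$ for $\ell$ at the start of epoch $r$. On $\mathcal E$,
$$\ell^r\text{ is nondecreasing in }r,\qquad \ell^r\le\mu,\qquad \ell^r\ge\mu-\delta_r\ \text{ on }A_r.\tag{2}$$
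This holds at $r=0$. If $(\mu_e-\ell^r_e)/\delta_r\in[0,1]$, then the reports $0,1,2$ place this ratio in $[0,\frac12]$, $[\frac14,\frac34]$, $[\frac12,1]$, respectively. That proves the induction step.

Finally, if the $i$-th exploration step of the stage lies in epoch $r$, then $i\le32dL\cdot4^{r+1}/3$. Thus
$$\delta_r\le\sqrt{43dL/i}.\tag{3}$$

### A.2 Exploration Regret

Call $S$ a *$\rho$-contender at $x\in\mathbb R^{\mathcal P}$* if $V_S(z)\ge V_*(z')$ for some $z,z'$ within distance $\rho$ of $x$. For LAMP\*, require also that $z=z'$. Let $C_\rho(x)$ be the set of pairs that lie in such matchings. Both definitions have the following properties.

- A matching that is optimal at some point within $\rho$ of $x$ is a $\rho$-contender at $x$.
- A $\rho$-contender at $x$ satisfies $V_S(x+\rho)\ge V_*(x-\rho)$.
- For $t\ge0$, a $\rho$-contender at $x-t$ is a $(\rho+t)$-contender at $x$.

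Screening keeps $e\in A_r$ exactly when $V_S(y)\ge V_*(y')$ for some $S\ni e$ and some $y,y'$ in the box $[\ell^r-2\delta_r,\ell^r+3\delta_r]$, with $y=y'$ for LAMP\*.

**Step I: What lazy elimination preserves.**

**Lemma 1.** *On $\mathcal E$, in every epoch $r$:*

1. *$C_{4\delta_r}(\mu)\subseteq A_r$;*
2. *$A_{r+1}\subseteq C_{3\delta_r}(\mu)$;*
3. *for every $\rho\ge2\delta_r$, we have $\ell^r\ge\mu-\rho/2$ on $C_\rho(\mu)$.*

*Proof.* Part 1 is trivial for $r=0$. Assume it for $r$, and write $\delta=\delta_r$ and $\ell=\ell^r$.

For $y$ in the screening box, put $y^\uparrow=\max(y,\mu-3\delta)$. By (2), $y^\uparrow$ is within $3\delta$ of $\mu$ and equals $y$ on $A_r$. By part 1, an optimal matching at $y^\uparrow$ lies in $A_r$. Hence $V_*(y^\uparrow)=V_*(y)$. If $S$ passes the screening with $y,y'$, then
$$V_S(y^\uparrow)\ge V_S(y)\ge V_*(y')=V_*(y'^{\uparrow}).$$
This proves part 2.

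For $z$ within $2\delta$ of $\mu$, let $z^\downarrow$ equal $z$ on $A_r$ and $\ell-2\delta$ elsewhere. By (2), $z^\downarrow$ lies in the screening box and $z^\downarrow\le z$. A $2\delta$-contender $S$ at $\mu$, with witnesses $z,z'$, lies in $A_r$. Therefore
$$V_S(z^\downarrow)=V_S(z)\ge V_*(z')\ge V_*(z'^{\downarrow}).$$
So $S\subseteq A_{r+1}$, which is part 1 for $r+1$. Both constructions preserve equality of the two witnesses, as LAMP\* requires.

For part 3, let $j\le r$ be the largest index with $\rho\le4\delta_j$, or $j=0$ if there is none. Then $C_\rho(\mu)\subseteq A_j$ and $\delta_j\le\rho/2$. By (2), $\ell^r\ge\ell^j\ge\mu-\rho/2$ on $C_\rho(\mu)$. ∎

**Step II: Charging along the diagonal.**

**Lemma 2.** *Fix $\mu^0$, a pair $e$ and an epoch $r$. There is a deterministic Borel function $\psi\ge0$ with $\int_{\mathbb R}\psi\le25\delta_r$ such that $\Delta_{S_e}\le\psi(u)$ whenever $\mu=\mu^0+u$ and $\mathcal E$ holds.*

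*Proof.* Write $\delta=\delta_r$, $h=3\delta$, $\ell=\ell^r$ and $G(u)=V_*(\mu^0+u)$. The function $G$ is nondecreasing with values in $[0,1]$. Set $G(-\infty)=0$.

Suppose first that $e\notin A_{r+1}$. An optimal matching at $\mu-\delta$ lies in $A_r$ by Lemma 1. Hence $V_{S_e}(\mu)\ge V_*(\ell)\ge G(u-\delta)$. The loss is at most $\psi_0(u)=G(u)-G(u-\delta)$, and $\int\psi_0\le\delta$.

For the other case, let
$$Z=\{u\in\mathbb R:\ e\in C_h(\mu^0+u)\}.$$
Call an integer $i$ *marked* if the cell $[ih,(i+1)h)$ meets $Z$. For marked $i$, let $i^-$ be the largest marked integer below $i$ that is congruent to $i$ modulo $4$, or $-\infty$ if there is none. Define
$$\psi_1(u)=G((i+1)h)-G((i^--1)h)$$
on each marked cell $i$, and $\psi_1=0$ elsewhere.

Suppose that $e\in A_{r+1}$. By Lemma 1, $u\in Z$, so $u$ lies in a marked cell $i$. If $i^-=-\infty$, then $\Delta_{S_e}\le G(u)\le\psi_1(u)$.

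Otherwise, choose $u'\in Z$ in cell $i^-$, and put $t=u-u'$, so that $t\ge3h$. Some $S\ni e$ is an $h$-contender at $\mu-t$, and hence a $(t+h)$-contender at $\mu$. Part 3 of Lemma 1 gives, on $S$,
$$\ell\ge\mu-\tfrac{t+h}{2}\ge\mu-t+h.$$
Consequently,
$$V_{S_e}(\mu)\ge V_{S_e}(\ell)\ge V_S(\ell)\ge V_S(\mu-t+h)\ge V_*(\mu-t-h)=G(u'-h).$$
Again $\Delta_{S_e}\le\psi_1(u)$.

It remains to integrate $\psi_1$. Its value on a marked cell $i$ is
$$\big[G((i+1)h)-G((i-1)h)\big]+\big[G((i-1)h)-G((i^--1)h)\big].$$
Within one residue class, each of the two brackets runs over increments of $G$ on non-overlapping intervals, so each sums to at most $1$. There are four classes and each cell has length $h$. Thus $\int\psi_1\le8h=24\delta$. Take $\psi=\psi_0+\psi_1$. ∎

**Step III: Summation.** The schedule does not depend on $u$. By Lemma 2 and (3), the exploration loss of a stage on $\mathcal E$ is bounded by a deterministic function of $u$ with integral at most
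$$25\sum_{i\le T}\sqrt{43dL/i}=O(\sqrt{dLT}).$$
Summing over stages with (1) proves the integral bound. Dividing by $\sigma$ gives the bound on $\bar R(T)$.

For fixed means $\mu^0$ and reward $v(\cdot+u)$, apply both lemmas to $v$, with $\mu^0+u$ and $\ell+u$ in place of $\mu$ and $\ell$. Their proofs use only (2) and the screening and assignment rules, all of which this translation preserves. ∎

## Appendix B: Proof for Theorem 2

Work on $\mathcal E$ in epoch $r$, and write $\delta=\delta_r$ and $\ell=\ell^r$. For every $e$, there is a $3\delta$-contender $S$ at $\mu$ such that
$$S\subseteq A_r\qquad\text{and}\qquad V_{S_e}(\mu)\ge V_{S_e}(\ell)\ge V_S(\ell)\ge V_S(\mu-\delta).\tag{4}$$
Indeed, if $e\in A_{r+1}$, take the contender containing $e$ given by Lemma 1. Otherwise take any optimal matching.

Suppose that $3\delta<\rho_*$. Since $V_S(\mu+3\delta)\ge V_*(\mu-3\delta)$, the matching $S$ is optimal. Then (4) forces $S_e$ to be optimal too. The remaining epochs of the stage contain $O(dL/\rho_*^2)$ exploration steps. Together with (1), this gives the first bound.

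The finitely many monotone functions $u\mapsto V_S(\mu^0+u)$ have countably many discontinuities in total. At every other point, $\rho_*>0$.

If $v$ is $B$-Lipschitz, then $\rho_*\ge\Delta_{\min}/(2B)$. Also, (4) and the contender inequality give $\Delta_{S_e}\le7B\delta$. A stage therefore loses at most
$$\sum_{r:\,\delta_r\ge\rho_*/3}32dL\delta_r^{-2}\cdot7B\delta_r=O(dLB^2/\Delta_{\min})$$
in exploration, and (1) completes the proof. ∎

## Appendix C: Proof for Theorem 3

**Step I: The hard instances.** Let $a=\lceil M/2\rceil$. Call $(k,m)$ *weak* if $m\le a$ and $k\ge a$. The number of weak pairs is $N=a(K-a+1)\ge\max\{2,MK/4\}$.

Every matching contains a weak pair, since the first $a$ players have only $a-1$ other arms. Every weak pair lies in a matching with no other weak pair: put the rest of the first $a$ players on arms $1,\dots,a-1$, and complete arbitrarily.

Let $x_{(1)}\le x_{(2)}$ be the two smallest coordinates of $x$, with $x_{(2)}=\infty$ if $M=1$. Define the monotone reward
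$$v(x)=\mathbf 1\{x_{(2)}\ge\tfrac34\}\Big(\frac12+\min\Big\{\frac12,\frac{(x_{(1)}-1/4)_+}{4\sigma}\Big\}\Big).$$
Put
$$F=\min\Big\{T,\Big(\frac{NT^2}{M\sigma^2}\Big)^{1/3},\frac{\sqrt{NT}}{\sigma}\Big\}\ge\frac\Phi2,\qquad\gamma=\frac{\sigma F}{10T}\le\sigma.$$

Fix $u\in[0,\sigma]$. In instance $0$, weak pairs have mean $\frac14+u$ and all others have mean $\frac34+u$. Instance $e$ raises the mean of the weak pair $e$ by $\gamma$. Denote the regrets by $R^0$ and $R^e$.

Call a step *regular* if it plays a matching with exactly one weak pair. Every other step has reward $0$ and loses at least $1/2$. In instance $e$, every step other than a regular step using $e$ loses at least $\gamma/(4\sigma)=F/(40T)$.

**Step II: Information.** Suppose that $R^0\le F/2$. Then instance $0$ has at most $F$ irregular steps in expectation, and hence at most $T+MF$ expected observations of weak pairs.

We use $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ and the chain rule. The divergence from the history under instance $0$ to the history under instance $e$, averaged over the weak pairs $e$, is at most
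$$\frac{6\gamma^2(T+MF)}N=0.06\Big(\frac{\sigma^2F^2}{NT}+\frac{M\sigma^2F^3}{NT^2}\Big)\le0.12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/4$.

Let $Y_e$ count the regular steps using $e$. Since $\sum_eY_e\le T$, we get $\frac1N\sum_e\mathbb E_eY_e\le T/N+T/4\le3T/4$. Hence $\frac1N\sum_eR^e\ge F/160$.

Whether or not $R^0\le F/2$, we have shown that $R^0+\frac1N\sum_eR^e\ge F/160$ for every $u$. After averaging over $u$, one of these families has $\bar R(T)\ge F/320\ge\Phi/640$.

**Step III: The upper bound.** If $T\ge M^3K/\sigma^2$, then $\Phi=\sqrt{MKT}/\sigma\ge M^2K$, and Theorem 1 gives $\tilde O(\Phi)$.

Otherwise, $\Phi$ is the smaller of its first two terms. Put $n=\lceil(T/(\sigma K))^{2/3}\rceil$ and $w=\sqrt{\ln(2dT)/n}$. If $Kn\ge T$, the trivial bound $T$ suffices.

If $Kn<T$, the players rotate through the arms for $Kn$ steps. They report all sample means to precision $w$, and commit to the best matching for the reported matrix minus $2w$. Communication takes $\tilde O(MK)$ steps. With probability at least $1-1/T$, the matrix used lies between $\mu-4w$ and $\mu$. Each later step then loses at most $V_*(\mu)-V_*(\mu-4w)$, whose average over the offset is at most $4w/\sigma$. The total is $\tilde O((KT^2/\sigma^2)^{1/3}+MK)$, and it never exceeds $T$. ∎

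## Appendix D: Proof for Theorem 4

We recall BEACON's rule. Each pair has a counter $p=\lfloor\log_2(\text{number of exploration samples})\rfloor$. In an epoch starting at time $t$, its index is the mean of its first $2^p$ samples, rounded up by at most $2^{-p/2}$, plus $\sqrt{3\ln t/2^{p+1}}$. A matching that is optimal for these indices is played for $2^{p_{\min}}$ steps, where $p_{\min}$ is its smallest counter. That counter then increases.

There are thus $O(d\log T)$ epochs and counter increases. Each costs $O(M\log K+\log T)$ communication steps. In our range of parameters, all steps outside the exploration phases number $O(M^3\log^2T)$.

**Step I: The reward.** Write $M=2n+1$. Label one player $0$, and the others $(i,0),(i,1)$ for $i\in[n]$. Label the arms $0,\dots,2n$. Arm $0$ is *good* for player $0$, and arm $i$ is good for both $(i,0)$ and $(i,1)$. The cube gives good pairs means in $[\frac58,\frac34]$, and all other pairs means in $[\frac18,\frac14]$.

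For $b\in\{0,1\}^n$, put $\theta_b=\frac12+\sum_ib_i2^{-i-1}$, and let
$$v(x)=\max_b\ \theta_b\,\mathbf 1\big\{x_0\ge\theta_b\ \text{ and }\ x_{(i,b_i)}\ge\tfrac12\text{ for all }i\big\}.$$
This function is monotone, and $V_*(\mu)\ge1/2$. The numbers $\theta_b$ form a grid of spacing $2^{-n-1}$ in $[\frac12,1)$.

**Step II: The indices.** Put $w_N=\sqrt{3\ln T/(4N)}$. With probability at least $1-2d(1+\log_2T)T^{-3/8}$, for every pair and every $N=2^p\le T$, the mean of the first $N$ samples is within $w_N/2$ of the true mean. Work on this event.

In an epoch starting at $t\in[\sqrt T,T]$, the bonus is at least $w_N$. The index of a pair with $2^p=N$ therefore exceeds its mean by at least
$$w_N/2\ge\tfrac12T^{-1/2}\ge2^{-n-1},$$
and by at most $3\sqrt{\ln T/N}$.

Call an epoch *late* if it starts at or after $\sqrt T$ and has $2^{p_{\min}}>144\ln T$. The other epochs contain at most $2\sqrt T+288d\ln T$ exploration steps.

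**Step III: Late epochs earn nothing.** In a late epoch, some grid point lies strictly above $\mu_{0,0}$ and at or below the index of that pair. All good pairs have index at least $1/2$. So the chosen matching has index value $\theta_b>\mu_{0,0}$, for some $b$ that attains the maximum in the definition of $v$.

Within the chosen matching, pairs that are not good have index below $1/2$. Hence player $(i,b_i)$ holds arm $i$ for every $i$, and her partner has mean at most $1/4$. At the true means, only this $b$ can contribute to $v$. It does not contribute, because player $0$ has mean at most $\mu_{0,0}<\theta_b$.

Each exploration step of a late epoch thus loses at least $1/2$, and
$$R(T)\ge\tfrac12\big(1-2M^2(1+\log_2T)T^{-3/8}\big)\big(T-2\sqrt T-O(M^3\log^2T)\big).$$
This is at least $T/4$ when $T\ge M^7$ and $M$ is large. ∎

## Appendix E: Proof for Theorem 5

**Step I: Arbitrary monotone rewards.** Almost every point of the perturbation cube is uniquely $x+u$, with $u\ge0$ and $x$ on one of the $d$ lower facets. This parametrization has Jacobian $1$, and each facet has area $\sigma^{d-1}$. Apply Theorem 1 on each diagonal segment, integrate over the facets, and divide by $\sigma^d$. This gives the first bound.

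**Step II: A nonlinear isolation lemma.**

**Lemma 3.** *Let $v$ be monotone and $(\alpha,H)$-smooth, and let $\rho>0$. Under independent perturbations, there is $W=W(\mu,\rho)\ge0$ with $\mathbb EW=O(HdM^{\alpha-1}\rho^\alpha/\sigma)$ such that, for all matchings $S,S'$,*
$$V_{S'}(y)\ge V_S(y)\ \text{ for some }y\text{ within }\rho\text{ of }\mu\quad\Longrightarrow\quad\Delta_{S'}\le3\Delta_S+W.$$

*Proof.* By clipping, we may assume that $y\in[0,1]^{\mathcal P}$. Put $a=4M\rho$. Since $v$ is $H$-Lipschitz, $W=2H\rho$ always satisfies the implication. This settles the case $a\ge1/2$.

Let $a<1/2$. We also use $W=2H\rho$ when some entry of $\mu$ is outside $[a,1-a]$. That event has probability at most $2da/\sigma$, so it contributes at most $Hda^2/(M\sigma)$ to $\mathbb EW$.

For the remaining $\mu$, let $\mathbf 1_e$ be the $e$-th coordinate vector, and define
$$Q_e=V_*(\mu+a\mathbf 1_e)+V_*(\mu-a\mathbf 1_e)-2V_*(\mu)+2Ha^\alpha,\qquad Q=\sum_eQ_e.$$
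Fix an optimal $S^*$. Bound one of the first two terms of $Q_e$ from below using $S$, and the other using $S^*$. Expanding to first order, for both choices, gives
$$a\,|\partial_e(V_S-V_{S^*})(\mu)|\le\Delta_S+Q_e.$$
In particular, taking $S=S^*$ shows that $Q_e\ge0$ whenever $\mu_e\in[a,1-a]$.

At most $2M$ of these partial derivatives are nonzero. Summing over them, for every $S$,
$$\rho\,\|\nabla(V_S-V_{S^*})(\mu)\|_1\le\frac{\Delta_S}2+\frac Q{4M}.$$
If $V_{S'}(y)\ge V_S(y)$, another expansion gives
$$\Delta_{S'}-\Delta_S\le\rho\|\nabla(V_S-V_{S'})(\mu)\|_1+2H\rho^\alpha\le\frac{\Delta_S+\Delta_{S'}}2+\frac Q{2M}+2H\rho^\alpha.$$
So $W=Q/M+4H\rho^\alpha$ satisfies the implication.

To bound its mean, fix all entries except $\mu_e$, and let $f$ be $V_*$ as a function of that entry. The function $g(x)=f(x+a)-f(x)$ takes values in $[0,Ha]$. Hence
$$\int_a^{1-a}\big(g(x)-g(x-a)\big)\,dx=\int_{1-2a}^{1-a}g-\int_0^ag\le Ha^2.$$
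Since $Q_e\ge0$ and $\mu_e$ has density at most $1/\sigma$,
$$\mathbb E\big[Q_e\mathbf 1\{a\le\mu_e\le1-a\}\big]\le3Ha^\alpha/\sigma.$$
Altogether, $\mathbb EW\le4Hda^\alpha/(M\sigma)+4H\rho^\alpha$, as required. ∎

**Step III: Regret of LAMP\*.** Work on $\mathcal E$ in epoch $r$, with $W=W(\mu,3\delta_r)$. The contender $S$ in (4) is optimal at some point within $3\delta_r$ of $\mu$. Comparing it with an optimal matching in Lemma 3 gives $\Delta_S\le W$.

The matrix $y=\max(\ell,\mu-\delta_r)$ is within $\delta_r$ of $\mu$, dominates $\ell$, and equals $\ell$ on $S$. By (4), $V_{S_e}(y)\ge V_S(y)$. A second use of Lemma 3 gives $\Delta_{S_e}\le4W$.

Averaging over $\mu$, and summing with (3) and (1), proves the second bound. ∎

## Appendix F: Proof for Theorem 6

Let $\epsilon=1/(200\sqrt T)$ and $\phi(x)=(1+\sin(x/\epsilon))/2$. On the unit cube, define
$$v(x)=\tfrac12\Big[x_1+\epsilon^\alpha\big(\phi(x_1)x_2+(1-\phi(x_1))x_3\big)\Big].$$
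This function has values in $[0,1]$ and nonnegative partial derivatives, and $\|\nabla v\|_1\le5/4$.

Its nonlinear part is $\frac12\epsilon^\alpha\phi(x_1)(x_2-x_3)$. The absolute values of the first derivatives of this part sum to at most $\frac54\epsilon^{\alpha-1}$, and those of its second derivatives to at most $\frac54\epsilon^{\alpha-2}$. The Taylor remainder at distance $t$ is therefore at most
$$\min\{\tfrac52\epsilon^{\alpha-1}t,\ \tfrac58\epsilon^{\alpha-2}t^2\}\le3t^\alpha.$$
So $v$ is $(\alpha,3)$-smooth.

Let $\mu^0$ equal $0.6$ for player 1 on arm 1 and for players 2 and 3 on arm 2. Let it equal $0.1$ elsewhere. Condition on all means except $\xi=\mu_{1,1}$.

Suppose that $\phi(\xi)\ge3/4$. If player 2 does not pull arm 2, the first three mean outcomes are at most $(\xi,0.2,0.7)$, while some matching attains at least $(\xi,0.6,0.1)$. The step loses at least
$$\tfrac12\epsilon^\alpha\big(0.4\phi(\xi)-0.6(1-\phi(\xi))\big)\ge0.075\,\epsilon^\alpha.$$
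Symmetrically, if $\phi(\xi)\le1/4$, a step in which player 2 does pull arm 2 loses at least the same amount.

The set $J=\{\xi\in[0.6,\,0.7-\pi\epsilon]:\phi(\xi)\ge3/4\}$ has measure at least $0.01$, and $\phi\le1/4$ on $J+\pi\epsilon$. For $\xi\in J$, the histories under $\xi$ and $\xi+\pi\epsilon$ have divergence at most $T(\pi\epsilon)^2/0.21<1/2$. Their total variation distance is thus at most $1/2$.

At each step, the probabilities of the wrong choice under these two instances sum to at least $1/2$. Their regrets therefore sum to at least $0.075\,\epsilon^\alpha T/2$. Integrating over $J$ and over the other means gives $\bar R(T)=\Omega(\epsilon^\alpha T)=\Omega(T^{1-\alpha/2})$. ∎
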